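\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\ext}{\mathit{ext}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{On the Approximability of Weighted External Domination:\\ Spanning Star Forests Beyond One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In external domination we choose a set of dominators and count only the benefit received by the remaining vertices. We study the version with weights, in which each remaining vertex contributes its utility for its best dominator. With symmetric utilities and no limit on the number of dominators, this is the edge-weighted spanning star forest problem. To the best of our knowledge, the ratio $1/2$ obtained for that problem in 2007 has not been improved. We give a deterministic $2/3$-approximation algorithm. It works whenever the number of dominators is unrestricted and each vertex's utility is a non-increasing function of a symmetric distance, so it also improves the ratio $0.64$ known for node-weighted spanning star forests. The guarantee is relative to the natural linear relaxation, against which no algorithm can guarantee $0.706$. For arbitrary non-negative utilities and at most $p$ dominators, we give a randomized polynomial time algorithm with expected ratio $0.59-\varepsilon$, for every fixed $\varepsilon>0$. This covers external representation in open elections with cardinal ballots and committees of size at most $p$.
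\end{abstract}

\section{Introduction}

When a few members of a group are selected to influence or represent it, a natural measure of success is the benefit to those who were \emph{not} selected. Aivasiliotis and Pagourtzis~\cite{AP} studied this objective, following work of Fotakis et al.~\cite{FGKP} on graph externalities. Their Max Ext-Domination problem asks for $p$ vertices that dominate as many other vertices as possible. They obtained the ratio $0.5307$ for undirected graphs, and $0.462$ for directed graphs and for open approval elections.

In those problems a vertex is either served or not. In most applications, however, ties have strengths and voters prefer some representatives to others. It is then natural to credit each unselected vertex $v$ with its largest utility $w(v,u)$ for a selected vertex $u$. This changes the problem substantially. Without weights, the external objective is a coverage function minus the number of dominators, and the analyses in~\cite{AP,FGKP} rest on that identity. With weights, what we lose by selecting a vertex depends on which other vertices are selected.

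The weighted problem is difficult even when any number of dominators may be used. For symmetric utilities it then asks for a heaviest collection of vertex-disjoint stars. This is the \emph{edge-weighted spanning star forest} problem, introduced by Nguyen et al.~\cite{NSHSMZ} for aligning genomic sequences. They obtained the ratio $1/2$ by splitting a maximum spanning tree into two star forests. The ratio for unweighted graphs has since been raised to $0.804$~\cite{ACKK}, but we know of no improvement for edge weights. We ask whether $1/2$ can be beaten, and whether it can still be beaten when utilities are asymmetric and the number of dominators is limited. Both answers are positive.

\subsection{Our contribution}

Our main result is a deterministic $2/3$-approximation algorithm for the problem without a budget and with \emph{distance-based} utilities (Theorem~\ref{thm:main}). This class includes the edge-weighted and the node-weighted spanning star forest problems.

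The algorithm first selects some vertices independently, guided by a linear program. It then builds a forest on the vertices that remain unserved and adds one of its two color classes. The difficulty is that an unserved vertex gains from the second phase only if one of its good neighbors is unserved too. We therefore let each vertex inspect only a limited part of its preference list. A vertex with many good neighbors then still enters the second phase with substantial probability, where it can help others. We also show that the linear program cannot support a ratio above $2^{8/3}/9<0.706$, even for edge weights (Proposition~\ref{prop:gap}).

Our second result allows arbitrary non-negative utilities and a budget of at most $p$ dominators. For every fixed $\varepsilon>0$ we obtain the expected ratio $0.59-\varepsilon$ in polynomial time (Theorem~\ref{thm:budget}). The best guarantee previously known to us for this problem is $0.401$, from general submodular maximization~\cite{BF}. Neither of our ratios is shown to be optimal.

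The longer proofs appear in the Appendix.

\subsection{Related work}

\paragraph*{Spanning star forests}
For unweighted graphs, the successive ratios are $0.6$~\cite{NSHSMZ}, $0.71$~\cite{CENRRS} and $0.804$~\cite{ACKK}. The work closest to ours is that of Chen et al.~\cite{CENRRS}, who also obtain $0.64$ for node weights. From them we take two ideas: rounding a fractional value $x$ with a probability of the form $1-e^{-cx}$, and balancing the result against a two-colored forest. What we add is the treatment of edge weights through prefixes of preference lists, and the second phase with limited inspection.

\paragraph*{Submodular maximization and rounding}
Our objective is non-negative and submodular, but not monotone. For such functions the ratio $1/2$ is achievable without constraints~\cite{BFNS}, and it is optimal in the value oracle model~\cite{FMV}. Under a cardinality constraint, $0.401$ is achievable~\cite{BF} and $0.478$ requires exponentially many queries~\cite{OV,Qi}; see~\cite{FK} for a recent strengthening. Our ratios exceed these oracle bounds because we use the explicit form of the objective. Directed cuts are the analogue of our objective in which a vertex adds up its utilities. For them, the ratio $1/2$ is known under cardinality constraints~\cite{AHS,Du}.

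Our budgeted algorithm uses exponential clocks, a technique used for multiway cut by Buchbinder, Naor and Schwartz~\cite{BNS} and for facility location by An, Norouzi-Fard and Svensson~\cite{ANS}.

\paragraph*{Related work on inapproximability}
It is NP-hard to approximate edge-weighted and node-weighted spanning star forests within any constant above $10/11$ and $13/14$, respectively~\cite{CG}. The budgeted problem contains Maximum Coverage, so no constant above $1-1/e$ is achievable unless $\mathbf{P}=\mathbf{NP}$~\cite{Feige}.

\section{Weighted external domination and its relaxation}\label{sec:prelim}

\subsection{Problem definition}

\begin{definition}[Max Weighted Ext-Domination]
We are given a set $V$ of $n\ge2$ vertices, rational utilities $w(v,u)\ge0$ for all ordered pairs of distinct vertices, and a positive integer $p\le n$. The goal is to find $S\subseteq V$ with $|S|\le p$ that maximizes
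\[
\ext(S)=\sum_{v\notin S}\ \max_{u\in S}w(v,u),
\]
where an empty maximum is $0$. The optimal value is denoted by $\OPT$. The instance is \emph{unbudgeted} if $p=n$.
\end{definition}

\begin{definition}[Distance-based utilities]
An instance is \emph{distance-based} if it comes with a symmetric function $d$ on pairs of vertices such that $d(v,u)\le d(v,u')$ implies $w(v,u)\ge w(v,u')$.
\end{definition}

We do not require $d$ to be non-negative or to satisfy the triangle inequality. Different vertices may convert distance into utility in different ways.

\subsection{The linear relaxation}

Each vertex $v$ ranks the other vertices as $u_{v,1},\dots,u_{v,n-1}$, in non-increasing order of utility. In a distance-based instance we obtain all rankings from one list: we sort the unordered pairs by $d$, breaking ties arbitrarily, and $v$ prefers $u$ to $u'$ if $\{v,u\}$ precedes $\{v,u'\}$.

For $1\le k\le n-1$, let
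\[
T_{v,k}=\{u_{v,1},\dots,u_{v,k}\},\qquad c_{v,k}=w(v,u_{v,k})-w(v,u_{v,k+1})\ge0,
\]
where the subtracted term is $0$ for $k=n-1$. We also put $T_{v,0}=\emptyset$. A set $S$ \emph{satisfies} the pair $(v,k)$ if $v\notin S$ and $S\cap T_{v,k}\ne\emptyset$. By telescoping,
\begin{equation}\label{eq:prefix}
\ext(S)=\sum_{v,k}c_{v,k}\,\one[S\text{ satisfies }(v,k)],\qquad
M:=\sum_{v,k}c_{v,k}=\sum_v\max_{u\ne v}w(v,u).
\end{equation}
For a vector $x$ and a set $T$, write $x(T)=\sum_{u\in T}x_u$. We use the relaxation
\begin{equation}\label{eq:lp}
\LP=\max\Big\{\sum_{v,k}c_{v,k}t_{v,k}\ :\ t_{v,k}\le1-x_v,\quad t_{v,k}\le x(T_{v,k}),\quad x(V)\le p,\quad x\in[0,1]^V\Big\}.
\end{equation}
By~\eqref{eq:prefix}, $\LP\ge\OPT$. We always take $t_{v,k}=\min\{1-x_v,\,x(T_{v,k})\}$, which lies in $[0,1]$.

\section{Distance-based utilities without a budget}\label{sec:main}

Throughout this section the instance is distance-based and unbudgeted.

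\subsection{Auxiliary forests}

The distance function is needed only for the following lemma.

\begin{lemma}\label{lem:forest}
Every $U\subseteq V$ can be partitioned in polynomial time into sets $U_0,U_1$ such that, if $|U|\ge2$, every $v\in U$ is separated from its most preferred vertex in $U\setminus\{v\}$.
\end{lemma}

Taking $U=V$ gives a partition $V_0,V_1$ with
\begin{equation}\label{eq:half}
\ext(V_0)+\ext(V_1)=M.
\end{equation}
One of these two sets is a $2/3$-approximation whenever $\LP\le\frac34M$. It remains to handle instances in which the weighted average of the $t_{v,k}$ exceeds $3/4$.

\subsection{Rounding in two phases}

Fix an optimal solution $x$ of~\eqref{eq:lp}. Give each vertex an \emph{intensity} $\psi_v$ and an \emph{attention} $\sigma_v$:
\[
\psi_v=0.04+1.14\,x_v,\qquad \sigma_v=0.12+1.14\,(1-x_v).
\]
Vertex $v$ spends its attention in order of preference, using at most $\psi_u$ on vertex $u$. Thus the amount spent on $u=u_{v,k}$ is
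\[
\sigma_{vu}=\min\{\sigma_v,\psi(T_{v,k})\}-\min\{\sigma_v,\psi(T_{v,k-1})\}\in[0,\psi_u].
\]

\begin{algorithm}[htb]
\caption{\textsc{TwoPhase}}\label{alg:two}
\textbf{input}: An unbudgeted distance-based instance and an optimal solution $x$ of~\eqref{eq:lp}.\\
\textbf{output}: A set of dominators.
\begin{algorithmic}[1]
\STATE Put each vertex $u$ into $F$ independently with probability $1-e^{-\psi_u}$.
\STATE For each ordered pair $(v,u)$ of distinct vertices, toss an independent coin with success probability $(1-e^{-\sigma_{vu}})/(1-e^{-\psi_u})$. Say that $v$ \emph{notices} $u$ if $u\in F$ and this coin succeeds.
\STATE Let $U$ be the set of vertices outside $F$ that notice no vertex.
\STATE Use Lemma~\ref{lem:forest} to partition $U$ into $U_0,U_1$ and $V$ into $V_0,V_1$.
\RETURN the best of $F\cup U_0$, $F\cup U_1$, $V_0$ and $V_1$.
\end{algorithmic}
\end{algorithm}

We analyze Algorithm~\ref{alg:two} one pair $(v,k)$ at a time. Let $T=T_{v,k}$, and fix a vertex $u^*\in T$ with the largest $x$-value. Define
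\begin{equation}\label{eq:Y}
Y_{v,k}=\tfrac12\,\one[v\notin F]\Big(\one[v\text{ notices a vertex of }T]+\one[F\cap T\ne\emptyset]+\one[F\cap T=\emptyset,\ u^*\in U]\Big).
\end{equation}

\begin{lemma}\label{lem:estimator}
For every outcome of Steps 1 and 2,
\[
\tfrac12\big(\ext(F\cup U_0)+\ext(F\cup U_1)\big)\ge\sum_{v,k}c_{v,k}Y_{v,k}.
\]
\end{lemma}

\begin{lemma}\label{lem:line}
For every pair $(v,k)$ we have $\E[Y_{v,k}]\ge0.5004+0.85\,(t_{v,k}-\tfrac34)$.
\end{lemma}

Two effects combine in Lemma~\ref{lem:line}. If $T$ is small and $t_{v,k}$ is large, then $x_{u^*}$ is large, so $u^*$ has little attention and often notices nobody. If $T$ is large, the constant terms in its intensities make it likely to meet $F$.

\subsection{A \texorpdfstring{$2/3$}{2/3}-approximation algorithm}

\begin{theorem}\label{thm:main}
There is a deterministic polynomial time algorithm that, on every unbudgeted distance-based instance of \textup{Max Weighted Ext-Domination}, returns a set of value at least $\frac23\LP\ge\frac23\OPT$.
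\end{theorem}

\begin{proof}
Steps 1 and 2 use $n^2$ independent bits. Replace the probability of each bit by a rational number within $0.0004/n^2$ of it. Since $0\le Y_{v,k}\le1$, each $\E[Y_{v,k}]$ changes by at most $0.0004$. Lemma~\ref{lem:line} then gives
\[
\E\Big[\sum_{v,k}c_{v,k}Y_{v,k}\Big]\ge0.5M+0.85\,(\LP-0.75M)=0.85\,\LP-0.1375\,M.
\]

Write the first two indicators inside the parentheses of~\eqref{eq:Y} as one minus the indicators of their complements. Then $Y_{v,k}$ is a linear combination of the indicators of four events. Each event is an intersection, over $u\in V$, of conditions that involve only the bit $\one[u\in F]$ and the coins of pairs $(\cdot,u)$. Its probability, after any bits have been fixed, is therefore a product of $n$ explicit factors. So the method of conditional expectations finds, in polynomial time, an outcome with $\sum c_{v,k}Y_{v,k}\ge0.85\,\LP-0.1375\,M$.

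Let $A$ be the value returned by Algorithm~\ref{alg:two} for this outcome. Lemma~\ref{lem:estimator} gives $A\ge0.85\,\LP-0.1375\,M$, and~\eqref{eq:half} gives $M\le2A$. Hence $1.275\,A\ge0.85\,\LP$, which is $A\ge\frac23\LP$.
\end{proof}

The relaxation leaves little room for improvement.

\begin{proposition}\label{prop:gap}
For every $\varepsilon>0$ there is an unbudgeted instance with symmetric utilities such that $0<\OPT\le(2^{8/3}/9+\varepsilon)\,\LP$.
\end{proposition}

\section{Arbitrary utilities with a budget}\label{sec:budget}

Lemma~\ref{lem:forest} can fail for general utilities, and Algorithm~\ref{alg:two} may select far more than $x(V)$ vertices. We therefore use a different rounding. Fix a rational $\delta\in(0,1/2]$ and let $K=\lceil\delta^{-3}\rceil$.

\subsection{Preparing the fractional solution}

We first try all sets of size at most $\min\{p,K\}$. Let $O$ be an optimal set. The search solves the problem if $p\le K$. It also does so if fewer than $K$ vertices outside $O$ receive positive utility, since it then suffices to keep one best dominator for each of them.

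Otherwise, let $H$ consist of the $K$ vertices outside $O$ that receive the largest utilities. Let $\omega\le\OPT/K$ be the smallest of these utilities. We try all of the at most $n^{K+2}$ possibilities for $(H,\omega)$ and keep the best set found, so it suffices to analyze the correct one. For $v\notin H$, replace $w(v,u)$ by $\min\{w(v,u),\omega\}$. Solve~\eqref{eq:lp} for these utilities, with the additional constraints $x_v=0$ for $v\in H$. The set $O$ remains feasible and keeps its value.

For $u=u_{v,k}$, put $y_{vu}=t_{v,k}-t_{v,k-1}$, where $t_{v,0}=0$. With $w$ denoting the truncated utilities, we have
\begin{equation}\label{eq:y}
0\le y_{vu}\le x_u,\qquad x_v+\sum_{u\ne v}y_{vu}\le1,\qquad\sum_{v\ne u}y_{vu}\,w(v,u)=\sum_{v,k}c_{v,k}t_{v,k}\ge\OPT.
\end{equation}

Two more definitions will serve to control the size of the output. For each $u$, let $h_u$ be the smallest $h\ge0$ such that
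\[
x\big(\{v:y_{vu}>h\}\big)\le\delta p.
\]
Then $\delta p\,h_u\le\int_0^\infty x(\{v:y_{vu}>h\})\,dh=\sum_vx_vy_{vu}$. Summing over $u$ gives $\sum_uh_u\le1/\delta$.

Next, partition $V$ greedily into groups $G_1,\dots,G_N$ with $x(G_i)\le\delta p$. Since $\delta p\ge2$, every group except the last has $x$-weight at least $\delta p/2$. Thus $N\le3/\delta$.

\subsection{Rounding with exponential clocks}

Each vertex $u$ owns a \emph{main clock}, also named $u$, and $N$ \emph{spare clocks} $(u,1),\dots,(u,N)$. A vertex $v\in G_i$ watches clocks at the rates
\[
r_{vv}=x_v,\qquad r_{vu}=\max\{y_{vu}-h_u,0\},\qquad r_{v,(u,i)}=\min\{y_{vu},h_u\}\qquad(u\ne v).
\]
It also watches a private dummy clock, at the rate that makes its rates sum to $1$. All other rates are $0$. By the choice of $h_u$ and of the groups, every clock $j$ satisfies
\begin{equation}\label{eq:light}
x\big(\{v\ne j:r_{vj}>0\}\big)\le\delta p.
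\end{equation}

Each clock $j$ draws an independent exponential variable $Z_j$ of mean $1$. Vertex $v$ \emph{chooses} the clock that minimizes $Z_j/r_{vj}$, where division by $0$ gives $\infty$. Denote this minimum by $\tau_v$. We use the standard facts that $v$ chooses $j$ with probability $r_{vj}$, and that $\tau_v$ is exponential with mean $1$ and independent of the choice.

For $x\in[0,1]$, let $\theta=\theta(x)$ be given by Table~\ref{tab:theta}, and define
\[
z=z(x)=\int_0^{\theta}\big(e^{-xs}-e^{-s}\big)\,ds,\qquad\lambda=\lambda(x)=\ln(1/z),
\]
with $\lambda=\infty$ if $z=0$. Since $\theta\le1$, we have $z\le\theta-1+e^{-\theta}\le e^{-\theta}$, and so $\lambda\ge\theta$. The analysis uses the two functions
\begin{equation}\label{eq:QD}
Q(x)=1-e^{-\theta}+\int_\theta^\lambda e^{-(2-x)s}\,ds,\qquad
D(x)=\int_0^\theta e^{-s}\big(1-e^{-x(\theta-s)}\big)\,ds.
\end{equation}

\begin{table}[htb]
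\centering
\begin{tabular}{lcccccc}
\toprule
$x$ & $[0,0.11]$ & $(0.11,0.18]$ & $(0.18,0.24]$ & $(0.24,0.32]$ & $(0.32,0.42]$ & $(0.42,1]$\\
\midrule
$\theta(x)$ & $1$ & $0.76$ & $0.65$ & $0.56$ & $0.45$ & $0$\\
$Q(x)\ge$ & $0.632$ & $0.633$ & $0.631$ & $0.631$ & $0.636$ & $0.632$\\
$D(x)\le$ & $0.0390$ & $0.0392$ & $0.0392$ & $0.0396$ & $0.0346$ & $0$\\
$z(x)\ge$ & $0.314$ & $0.177$ & $0.123$ & $0.083$ & $0.047$ & $0$\\
\bottomrule
\end{tabular}
\caption{The threshold $\theta$. The bounds in the last three rows are verified in Appendix~\ref{app:table}.}\label{tab:theta}
\end{table}

\begin{algorithm}[htb]
\caption{\textsc{Clocks}}\label{alg:clocks}
\textbf{input}: The prepared fractional solution and the budget $p$.\\
\textbf{output}: A set of at most $p$ dominators.
\begin{algorithmic}[1]
\STATE Draw the variables $Z_j$.
\STATE Put $u$ into $S_1$ if $Z_u/x_u<\theta(x_u)$, or if $Z_u/x_u<\lambda(x_u)$ and $u$ chooses its own main clock.
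\STATE Put $u$ into $S_2$ if $Z_{(u,i)}<h_u$ for some $i$.
\STATE $S\leftarrow S_1\cup S_2$
\RETURN $S$ if $|S|\le p$, and a uniformly random $p$-element subset of $S$ otherwise.
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:clocks}, a vertex whose clock rings very early is always selected. One whose clock rings somewhat later is selected only if it has seen no earlier clock. The spare clocks add few vertices:
\begin{equation}\label{eq:spare}
\E|S_2|\le N\sum_uh_u\le3/\delta^2\le3\delta K.
\end{equation}

\subsection{Approximation results}

\begin{lemma}\label{lem:clocks}
Every vertex $u$ satisfies $\Pr[u\in S_1]=x_u$. Moreover, if $j$ is a main or spare clock of $u$, and $v\ne u$ has $r_{vj}>0$, then
\[
\Pr[u\in S\text{ and }v\notin S_1\mid v\text{ chooses }j]\ge0.59.
\]
\end{lemma}

\begin{lemma}\label{lem:var}
The variance of $|S_1|$ is at most $100\,\delta p^2$.
\end{lemma}

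\begin{theorem}\label{thm:budget}
For every fixed $\varepsilon>0$ there is a randomized polynomial time algorithm that, on every instance of \textup{Max Weighted Ext-Domination}, returns a set of at most $p$ vertices whose expected value is at least $(0.59-\varepsilon)\,\OPT$.
\end{theorem}

\begin{proof}
Credit $v$ with the truncated utility $w(v,u)$ if $v\notin S_1$ and $v$ chooses a main or spare clock of a vertex $u\in S\setminus\{v\}$. The total rate at which $v$ watches the clocks of $u$ is $y_{vu}$. By Lemma~\ref{lem:clocks} and~\eqref{eq:y}, the expected total credit is at least $0.59\,\OPT$.

A credited vertex $v$ contributes at least its credit to $\ext(S)$, unless $v\in S_2$. In that case $h_v>0$, so $x_v>0$ and $v\notin H$. Its credit is then at most $\omega\le\OPT/K$. By~\eqref{eq:spare},
\[
\E[\ext(S)]\ge(0.59-3\delta)\,\OPT.
\]
This also holds for the original utilities, which we use from now on.

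Suppose that $|S|>p$. In the last step, each vertex outside $S$ keeps its best dominator with probability $p/|S|$. So the output has conditional expected value at least $\frac{p}{|S|}\ext(S)$. The output is feasible, so this also shows that $\ext(S)/|S|\le\OPT/p$. The conditional expected loss in the last step is therefore at most $(|S|-p)\,\OPT/p$.

By Lemma~\ref{lem:clocks}, $\E|S_1|\le p$. Lemma~\ref{lem:var}, inequality~\eqref{eq:spare} and $K\le p$ give
\[
\E\big[\max\{|S|-p,0\}\big]\le10\sqrt\delta\,p+3\delta p.
\]
The expected value of the output is thus at least $(0.59-16\sqrt\delta)\,\OPT$. It suffices to take $\delta\le(\varepsilon/16)^2$.
\end{proof}

\section{Applications}

\subsection{Spanning star forests}

A spanning star forest of a graph is a spanning subgraph whose components are stars. Each star has a designated center, and an isolated vertex counts as a center. With non-negative edge weights, the objective is the total weight of its edges. With non-negative node weights, it is the total weight of the vertices that are not centers.

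\begin{corollary}
The edge-weighted and the node-weighted spanning star forest problems have deterministic polynomial time $2/3$-approximation algorithms.
\end{corollary}

\begin{proof}
Set $w(v,u)=0$ for non-adjacent pairs. For edge weights, let $w(v,u)$ be the weight of the edge $vu$ and take $d=-w$. For node weights, let $w(v,u)$ be the weight of $v$ when $vu$ is an edge, and let $d$ be $0$ on edges and $1$ elsewhere. Both instances are distance-based.

If $S$ is the set of centers of a spanning star forest, then $\ext(S)$ is at least the value of the forest. Conversely, given $S$, attach every vertex outside $S$ to a best neighbor in $S$, if it has one. This gives a forest of value $\ext(S)$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{External representation and unweighted external domination}

Consider an election in which each voter reports a non-negative utility for each candidate, and in which the identities of the voters are known. The second assumption is the Non-Secrecy Setting of~\cite{AP}. The \emph{external representation} of a committee is the sum, over voters outside it, of their largest utility for a member.

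\begin{corollary}
For every fixed $\varepsilon>0$, the expected ratio $0.59-\varepsilon$ is achievable in randomized polynomial time for:
\begin{enumerate}
\item maximizing external representation in such an election, over committees of size at most $p$;
\item \textup{Max Ext-Domination} with exactly $p$ dominators, in directed or undirected graphs.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, let $V$ contain all voters and candidates. Set $w(v,u)=0$ unless $v$ is a voter and $u$ is a candidate. Apply Theorem~\ref{thm:budget} and discard any selected non-candidates, which cannot decrease the value.

For the second part, let $w(v,u)=1$ if $u$ dominates $v$, and $w(v,u)=0$ otherwise. Apply Theorem~\ref{thm:budget}. While the set has fewer than $p$ elements, add a vertex that is neither selected nor dominated; this cannot decrease the value. If there is no such vertex, every completion to size $p$ has value $n-p$, which is optimal among sets of size $p$.
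\end{proof}

Two gaps remain. The best achievable ratio for edge-weighted spanning star forests lies between $2/3$ and $10/11$. For the budgeted problem with arbitrary utilities, we do not know whether the upper bound $1-1/e$ can be approached.

\appendix

\section{Proofs from Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:forest}}

Assume $|U|\ge2$. Join every $v\in U$ to its most preferred vertex in $U\setminus\{v\}$, ignoring repeated edges. Suppose that this graph has a cycle, and consider the edge of the cycle that comes last in the sorted list of pairs. Each of its endpoints prefers its other neighbor on the cycle. So neither endpoint created this edge, a contradiction. The graph is therefore a forest, and we let $U_0,U_1$ be the classes of a proper two-coloring. \qed

\subsection{Proof of Lemma~\ref{lem:estimator}}

By~\eqref{eq:prefix}, it suffices to show that at least $2Y_{v,k}$ of the two sets $F\cup U_0$ and $F\cup U_1$ satisfy $(v,k)$. If $Y_{v,k}>0$, then $v\notin F$ and one of the following cases holds.

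\begin{enumerate}
\item \emph{Vertex $v$ notices a vertex of $T$, so $Y_{v,k}=1$.} Then $v\notin F\cup U$ and $F\cap T\ne\emptyset$. Both sets satisfy $(v,k)$.

\item \emph{The set $F$ meets $T$ but $v$ notices no vertex of $T$, so $Y_{v,k}=\frac12$.} Choose $i$ with $v\notin U_i$. Then $F\cup U_i$ satisfies $(v,k)$.

\item \emph{The set $F$ misses $T$ and $u^*\in U$, so $Y_{v,k}=\frac12$.} If $v\notin U$, the set containing $u^*$ satisfies $(v,k)$. If $v\in U$, let $u$ be its most preferred vertex in $U\setminus\{v\}$. Since $T$ is a prefix of the ranking of $v$ and contains $u^*\in U$, it also contains $u$. By Lemma~\ref{lem:forest}, the set containing $u$ does not contain $v$, so it satisfies $(v,k)$. \qed
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:line}}

Write $t=t_{v,k}$. Vertex $v$ notices $u$ with probability $1-e^{-\sigma_{vu}}$. These events are independent for different $u$, and independent of the event $v\notin F$. Also, $\sum_{u\in T}\sigma_{vu}=\min\{\sigma_v,\psi(T)\}$.

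Now condition on $F\cap(T\cup\{v\})=\emptyset$. Then $u^*\in U$ holds exactly when $u^*$ notices no vertex outside $T\cup\{v\}$. This has probability
\[
\exp\Big(-\sum_{u\notin T\cup\{v\}}\sigma_{u^*u}\Big)\ge e^{-\sigma_{u^*}}.
\]
Therefore
\[
\E[Y_{v,k}]\ge e^{-\psi_v}\Big(1-\tfrac12e^{-\min\{\sigma_v,\psi(T)\}}-\tfrac12e^{-\psi(T)}\big(1-e^{-\sigma_{u^*}}\big)\Big).
\]
From $x_v\le1-t$, $x(T)\ge t$ and $x_{u^*}\ge t/k$ we obtain
\[
\psi_v\le1.18-1.14t,\quad\sigma_v\ge0.12+1.14t,\quad\psi(T)\ge0.04k+1.14t,\quad\sigma_{u^*}\le1.26-1.14t/k.
\]
The large parenthesis is non-negative. Substituting these bounds gives $\E[Y_{v,k}]\ge g_k(t)$, where
\[
g_k(t)=e^{-1.18+1.14t}-\tfrac12e^{-1.18-0.04\min\{k,3\}}-\tfrac12e^{-1.18-0.04k}\big(1-e^{-1.26+1.14t/k}\big).
\]
For $k\ge7$ and $t\in[0,1]$, we have
\[
g_k(t)\ge g_*(t):=e^{-1.18+1.14t}-\tfrac12e^{-1.30}-\tfrac12e^{-1.46}\big(1-e^{-1.26}\big).
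\]

Let $g$ be any of $g_1,\dots,g_6,g_*$. On $[0,1]$ we have $g''\ge1.14^2e^{-1.18}>1/3$. With $\Delta=t-\frac34$, Taylor's theorem and completing the square give
\[
g(t)\ge g(\tfrac34)+g'(\tfrac34)\Delta+\tfrac16\Delta^2\ge m(g)+0.85\,\Delta,\qquad
m(g):=g(\tfrac34)-\tfrac32\big(g'(\tfrac34)-0.85\big)^2.
\]
It remains to evaluate seven functions and their derivatives at one point. The first two rows below have error at most $10^{-5}$.

\begin{center}
\begin{tabular}{lccccccc}
\toprule
 & $g_1$ & $g_2$ & $g_3$ & $g_4$ & $g_5$ & $g_6$ & $g_*$\\
\midrule
$g(3/4)$ & 0.52575 & 0.50056 & 0.50139 & 0.50133 & 0.50281 & 0.50494 & 0.50308\\
$g'(3/4)$ & 0.93592 & 0.85884 & 0.84321 & 0.83679 & 0.83333 & 0.83119 & 0.82368\\
$m(g)\ge$ & 0.5146 & 0.5004 & 0.5013 & 0.5010 & 0.5023 & 0.5043 & 0.5020\\
\bottomrule
\end{tabular}
\end{center}

In every case $m(g)\ge0.5004$. \qed

\subsection{Proof of Proposition~\ref{prop:gap}}

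Fix integers $b\ge4$ and $L\ge1$. We build a graph with layers $W_0,\dots,W_L$, each a disjoint union of \emph{blocks} of $b$ vertices. Layer $W_0$ is a single block. For every $i<L$, every block of $W_i$ and every three-element subset $T$ of that block, create a block in $W_{i+1}$. Join each of its vertices to the three vertices of $T$ by edges of weight $1/|W_{i+1}|$. Utilities are the edge weights, and are $0$ for non-adjacent pairs. Note that $|W_{i+1}|=\binom b3|W_i|$.

Put $x_v=1/4$ for every $v$. If $v\in W_i$ with $i\ge1$, its three most preferred vertices all have utility $1/|W_i|$. Thus $c_{v,1}=c_{v,2}=0$, and $t_{v,k}=3/4$ for $k\ge3$. Hence $\LP\ge3L/4$.

Now fix any set $S$. The vertices that obtain their utility from the next layer contribute at most $L/\binom b3$ in total. Call a block of $W_i$, $i\ge1$, \emph{active} if the triple that created it meets $S$. Let $a_i$ be the fraction of active blocks in $W_i$, and let $d_B$ be the fraction of block $B$ that lies outside $S$. Write $\E_i$ for the average over the blocks of $W_i$.

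Let $\kappa=\max_{d\ge0}d/(1+d^3)=2^{2/3}/3$. The utility that $W_i$ obtains from $W_{i-1}$ is at most
\[
\E_i\big[\one[B\text{ active}]\,d_B\big]\le\kappa\big(a_i+\E_i[d_B^3]\big).
\]
Three independent uniform vertices of a block are distinct with probability at least $1-3/b$. So the fraction of triples of $B$ that miss $S$ is at least $d_B^3-3/b$. This gives $\E_i[d_B^3]\le1-a_{i+1}+3/b$ for $i<L$. Also $\E_L[d_B^3]\le1$. The sum over $i$ telescopes, and
\[
\ext(S)\le\kappa\Big(L+1+\frac{3L}{b}\Big)+L\Big/\binom b3.
\]
As $b$ and $L$ grow, the ratio of this bound to $3L/4$ tends to $4\kappa/3=2^{8/3}/9$. \qed

\section{Proofs from Section~\ref{sec:budget}}

\subsection{Verification of Table~\ref{tab:theta}}\label{app:table}

Within one column, $\theta$ is constant. There $z$ is non-increasing in $x$, so $\lambda$ is non-decreasing. By~\eqref{eq:QD}, both $Q$ and $D$ are non-decreasing in $x$. It therefore suffices to evaluate $Q$ at the left endpoint of the interval, and $D$ and $z$ at the right endpoint, using that column's value of $\theta$. For $0<x<1$, integration gives
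\[
z=\frac{1-e^{-x\theta}}{x}-1+e^{-\theta},\qquad
Q=1-e^{-\theta}+\frac{e^{-(2-x)\theta}-z^{2-x}}{2-x},\qquad
D=\frac{xz}{1-x}.
\]
At $x=0$ and $\theta=1$ we have $z=1/e$ and $Q=1-1/e$. For the first five columns, the values below have error at most $10^{-4}$.

\begin{center}
\begin{tabular}{lccccc}
\toprule
$\theta$ & $1$ & $0.76$ & $0.65$ & $0.56$ & $0.45$\\
\midrule
$Q$ at the left endpoint & 0.6321 & 0.6336 & 0.6318 & 0.6318 & 0.6371\\
$z$ at the right endpoint & 0.3148 & 0.1780 & 0.1239 & 0.0839 & 0.0477\\
$D$ at the right endpoint & 0.0389 & 0.0391 & 0.0391 & 0.0395 & 0.0345\\
\bottomrule
\end{tabular}
\end{center}

In the last column, $z=D=0$ and $Q=1/(2-x)\ge1/1.58>0.632$. In particular,
\begin{equation}\label{eq:facts}
Q(x)\ge0.63\ \text{ and }\ D(x)\le0.04\ \text{ for all }x\in[0,1],\qquad\lambda(x)\le4\ \text{ for }x\le0.42.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:clocks}}

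Write $x=x_u$, and let $\theta,z,\lambda$ be the corresponding parameters. If $x=0$, then $u\notin S_1$. Otherwise, $Z_u/x<\theta$ has probability $1-e^{-x\theta}$. The probability that $u$ chooses its main clock and $\theta\le\tau_u<\lambda$ is $x(e^{-\theta}-z)$. These events are disjoint. Since $xz=1-e^{-x\theta}-x+xe^{-\theta}$, their probabilities sum to $x$.

For the second claim, condition throughout on the event that $v$ chooses $j$. Then $\tau_v$ is exponential with mean $1$. Given $\tau_v$, the variables $Z_\ell-r_{v\ell}\tau_v$ for $\ell\ne j$ are independent exponentials of mean $1$, by memorylessness.

\emph{The probability that $v\in S_1$.} Vertex $v$ has not chosen its main clock, so $v\in S_1$ holds only if $Z_v<x_v\theta(x_v)$. Given $\tau_v=s$, this has probability $1-e^{-x_v(\theta(x_v)-s)}$ if $s<\theta(x_v)$, and $0$ otherwise. Integrating over $s$ gives $D(x_v)\le0.04$.

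\emph{The probability that $u\in S$, when $j$ is a spare clock.} If $\tau_v<1$, then $Z_j=r_{vj}\tau_v<h_u$, and so $u\in S_2$. This has probability $1-1/e>0.63$.

\emph{The probability that $u\in S$, when $j$ is the main clock.} Put $s=Z_u/x$. Since $r_{vu}\le x$, we have $s=r_{vu}\tau_v/x\le\tau_v$. Vertex $u$ chooses its main clock if $Z_\ell>r_{u\ell}s$ for all $\ell\ne u$. Given $\tau_v$, the probability of this is
\[
\prod_{\ell\ne u}\exp\big(-\max\{r_{u\ell}s-r_{v\ell}\tau_v,0\}\big)\ge\prod_{\ell\ne u}e^{-r_{u\ell}s}=e^{-(1-x)s}.
\]
Hence, given $\tau_v$, we have $u\in S_1$ with probability at least $\pi(s)$, where
\[
\pi(s)=\begin{cases}1,&s<\theta,\\ e^{-(1-x)s},&\theta\le s<\lambda,\\ 0,&s\ge\lambda.\end{cases}
\]
The function $\pi$ is non-increasing, so $\pi(s)\ge\pi(\tau_v)$. Finally, $\E[\pi(\tau_v)]=Q(x)\ge0.63$.

For both kinds of clock, the required probability is at least $0.63-0.04=0.59$. \qed

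\subsection{Proof of Lemma~\ref{lem:var}}

We use the Efron--Stein inequality in the following form~\cite[Theorem~3.1]{BLM}. If $X$ is a bounded function of independent variables $Z_j$, and $X_j$ is any bounded function of the variables other than $Z_j$, then $\mathrm{Var}(X)\le\sum_j\E[(X-X_j)^2]$.

Let $X=|S_1|$. Let $X_j$ be the size of $S_1$ when $Z_j$ is replaced by $\infty$. For a vertex $v$ and a clock $j\ne v$, define the events
\[
A_v=\{Z_v/x_v<\lambda(x_v)\},\qquad B_{vj}=A_v\cap\{Z_j/r_{vj}<Z_v/x_v\}.
\]
By~\eqref{eq:facts}, either $\lambda(x_v)\le4$ or $x_v>0.42$. In both cases $\Pr[A_v]\le4x_v$. If $x_v=0$, both events are empty. If $x_v>0$, then
\[
\Pr[B_{vj}]\le\int_0^{\lambda(x_v)}x_ve^{-x_vs}\,r_{vj}s\,ds\le r_{vj}x_v\min\Big\{\frac{\lambda(x_v)^2}{2},\frac1{x_v^2}\Big\}\le8r_{vj}x_v.
\]

For $v\ne j$, replacing $Z_j$ by $\infty$ can change whether $v\in S_1$ only if $B_{vj}$ occurs. If $j$ is a main clock, the replacement can change the status of its owner only if $A_j$ occurs. Put $R_j=\sum_{v\ne j}\one[B_{vj}]$, and let $A_j$ be the empty event when $j$ is not a main clock. Then $|X-X_j|\le R_j+\one[A_j]$.

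For distinct $v,v'\ne j$, the event $B_{v'j}$ is contained in $A_{v'}$, which is independent of $B_{vj}$. Moreover, $B_{v'j}$ is empty unless $r_{v'j}>0$. By~\eqref{eq:light},
\[
\E[R_j^2]\le\sum_{v\ne j}\Pr[B_{vj}]\,(1+4\delta p)\le8(1+4\delta p)\sum_{v\ne j}r_{vj}x_v.
\]
The rates of each vertex sum to $1$, and $x(V)\le p$. Using $\delta p\ge1$, we conclude that
\[
\mathrm{Var}(X)\le2\sum_j\big(\E[R_j^2]+\Pr[A_j]\big)\le16p\,(1+4\delta p)+8p\le100\,\delta p^2.
\]
This proves the lemma. \qed

\end{document}
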